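# The Large-Population Cost of LQG Coordination over Three Broadcast Channels Cannot Be Computed Within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

*Abstract*—Identical linear agents that must balance their control inputs can often be coordinated optimally by solving a problem of the size of one agent. This is known for perfect, delayed, and sampled information exchange. We show that no computable reduction exists, even an approximate one, when information is exchanged over three broadcast channels, each delivering one block of every agent's state to one block of every agent's input. The setting is discrete time, with Gaussian disturbances, a quadratic cost, and arbitrary nonlinear time-varying control laws. Given the matrices of one stable agent of unrestricted order, it is undecidable whether zero control is optimal for every population size or a static linear gain removes all but a prescribed fraction $\varepsilon$ of the cost in every large population. The proof combines the theorem MIP\* = RE with a dimension-free rigidity theorem for Gaussian teams.

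## I. INTRODUCTION

A design method for a large group of agents is useful only if its complexity does not grow with the group. Homogeneity is the usual source of such scalability. If the agents are identical and interact through an average, then a change of coordinates often leaves a few problems of the size of a single agent [2, 3].

Our starting point is the work of Madjidian, Mirkin, and Rantzer [1], who asked whether this survives limitations on information exchange. They observed that a hard coordination constraint stops each agent from using information that it cannot share. They then reduced the $H^2$ coordination problem to a single-agent problem, and solved the latter for delayed and sampled exchange. The reduction is stated for an arbitrary subspace of admissible links. Section V shows that it needs a further hypothesis, which delays and sampling satisfy. This raises a more basic question: under other limitations, can the best performance of a large population be computed from the model of one agent at all?

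There were reasons for optimism. Outside the quadratically invariant class [4], optimal controllers may be nonlinear [5], and finite-alphabet problems are hard to solve or approximate [6, 7]. Yet passing to many copies tends to simplify Gaussian problems, because information-theoretic bounds become effective. In this way the cost of Witsenhausen's problem has been determined within a universal constant factor [8, 9].

We prove that the answer is negative for discrete-time agents with three broadcast channels. The limiting cost per agent cannot be computed within any constant factor, and the population size at which communication starts to help has no computable bound. The result concerns the optimum over *all* measurable control laws, so it is not caused by a restriction to linear or static controllers. The number of channels is fixed, while the order of the agent is part of the input.

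The source of undecidability is the theorem MIP\* = RE on nonlocal games [10, 11]. The closest work we know is the recent preprint [12] on the uncomputability of Gaussian network capacity, which also draws on nonlocal games; see [13] for network coding. Those works concern reliable communication. Here the criterion is quadratic, there are three stations with one signaling link between them, and the ratio between the two indistinguishable outcomes is arbitrarily large.

Several ingredients have precedents. We use a Gaussian linearity test in the spirit of [14, 15]. We obtain orthogonal matrices from nonpositive curvature, as in the unitarization of bounded groups [16]. To bring the number of stations down to three, we make the observation of [1] quantitative by means of maximal correlation [17].

The problem is posed in Section II. Section III states the main result and derives it from a rigidity theorem, which is proved in Section IV. Section V gives a small example, and Section VI lists what remains open.

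*Notation:* The transpose of $X$ is $X'$, and its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms and $|x|$ for the Euclidean norm. Logarithms are natural, and $\log_+:=\max(\log,0)$.

## II. PROBLEM FORMULATION

Consider $\nu$ identical agents

$$x_i(t+1)=Ax_i(t)+B_ww_i(t)+B_uu_i(t),\qquad z_i(t)=C_zx_i(t)+D_{zu}u_i(t),\tag{1}$$

where $x_i(0)=0$ and the $w_i(t)$ are independent standard Gaussian vectors. As in [1], the agents must satisfy

$$\sum_{i=1}^{\nu}\mu_iu_i(t)=0\quad\text{almost surely, for all }t.\tag{2}$$

For each $\nu$, the weights $\mu=[\mu_1\ \cdots\ \mu_\nu]'$ are arbitrary fixed nonzero numbers.

Partition the state and the input as $x_i=(x_i^0,x_i^1,x_i^2,x_i^3)$ and $u_i=(u_i^1,u_i^2,u_i^3)$. Channel $\ell\in\{1,2,3\}$ broadcasts the blocks $x_j^\ell$ and serves the inputs $u_i^\ell$. A control law is *admissible* if it satisfies (2) and

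$$u_i^\ell(t)\ \text{ is a Borel function of }\ \big(x_i(\tau),\,x_1^\ell(\tau),\dots,x_\nu^\ell(\tau)\big)_{\tau\le t}.\tag{3}$$

For a linear controller $K$, condition (3) says that the off-diagonal blocks $K_{ij}$ lie in the subspace

$$\mathcal K_c=\left\{\begin{bmatrix}0&K^1&0&0\\0&0&K^2&0\\0&0&0&K^3\end{bmatrix}:\ K^1,K^2,K^3\text{ causal}\right\}.$$

This is a constraint of the type considered in [1]. The optimal cost per agent is

$$\gamma_\nu^2:=\inf_{\text{admissible}}\ \liminf_{H\to\infty}\frac1{\nu H}\sum_{t<H}\sum_{i=1}^\nu\mathbb E|z_i(t)|^2 .$$

We put $\gamma_\infty:=\liminf_{\nu\to\infty}\gamma_\nu$ and denote by $\gamma_0^2$ the cost per agent of $u=0$.

## III. MAIN RESULT

An *agent* is a list of rational matrices $A,B_w,B_u,C_z,D_{zu}$, together with the partitions above, such that

$\mathcal A_1$: $A$ is nilpotent,

$\mathcal A_2$: $B_w$ is square and nonsingular,

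$\mathcal A_3$: $D_{zu}$ has full column rank.

These conditions exclude instability, noise-free states, and free control as causes of difficulty.

*Theorem 3.1:* There is an algorithm that, given a Turing machine $\mathcal M$ and a rational $\varepsilon\in(0,1)$, produces an agent with $\gamma_0\ge1$ and the following properties.

1. If $\mathcal M$ does not halt, then $\gamma_\nu=\gamma_0$ for every $\nu$.
2. If $\mathcal M$ halts, then for all sufficiently large $\nu$ some admissible static linear feedback has a nilpotent closed loop and a cost per agent of at most $\varepsilon\gamma_0^2$. ▽

*Corollary 3.2:* For no constant $C\ge1$ is there an algorithm that maps every agent to a number in $[\gamma_\infty^2/C,\,C\gamma_\infty^2]$. Moreover, among agents for which $\gamma_\nu<\gamma_0$ for some $\nu$, the least such $\nu$ is not bounded by any computable function of the agent. ▽

We first encode $\mathcal M$ in matrix equations (§III-A). We then construct a Gaussian team that can improve on inaction only by solving them approximately (§III-B). The team is compressed to three stations in §III-C and realized as an agent in §III-D.

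### A. Matrix equations

A *system of relations* is a finite set $\mathcal R$ of nonzero polynomials of degree at most two, with integer coefficients, in noncommuting variables $X_1,\dots,X_k$. It must contain every $X_i^2-1$. A *$\theta$-solution of size $n$* is a tuple $U$ of real orthogonal $n\times n$ matrices such that

$$\|p(U)\|_F\le\theta\sqrt n\quad\text{for all }p\in\mathcal R .$$

We use the following form of MIP\* = RE. A *game* consists of finite sets of questions and answers, a probability distribution on pairs of questions, and a set of losing quadruples $(q,\tilde q,r,\tilde r)$. A *synchronous strategy* assigns to each question $q$ orthogonal projections $E_{qr}$ on some $\mathbb C^n$, with $\sum_rE_{qr}=I$. It answers $(q,\tilde q)$ by $(r,\tilde r)$ with probability

$$\operatorname{tr}(E_{qr}E_{\tilde q\tilde r})/n=\|E_{qr}E_{\tilde q\tilde r}\|_F^2/n .$$

By [10], in the form stated in [11, Thm. 1.1], one can compute from $\mathcal M$ a game with two properties. If $\mathcal M$ halts, some synchronous strategy never loses. Otherwise, every synchronous strategy loses with probability at least $1/2$.

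*Lemma 3.3:* From $\mathcal M$ one can compute a system $\mathcal R$ and a rational $\theta>0$ such that $\mathcal R$ has a $0$-solution if $\mathcal M$ halts, and has no $\theta$-solution otherwise.

*Proof:* This is a standard rounding argument. Take variables $X_{qr}$ and put $F_{qr}=(1-X_{qr})/2$. The relations are $X_{qr}^2-1$, the sums $2\sum_rF_{qr}-2$, and the products $4F_{qr}F_{\tilde q\tilde r}$. A product is included if $q=\tilde q$ and $r\ne\tilde r$, or if the quadruple is losing and $(q,\tilde q)$ has positive probability. A strategy that never loses gives a $0$-solution after $\mathbb C^n$ is identified with $\mathbb R^{2n}$.

Conversely, take a $\theta$-solution. Write $\doteq$ for equality up to $c\theta\sqrt n$ in Frobenius norm, with $c$ computable from the game. Each of its matrices $U$ satisfies $U^2\doteq I$, so $U\doteq G:=(U+U')/2$ and $G^2\doteq I$. Rounding the eigenvalues of $G$ to $\pm1$ makes all $F_{qr}$ orthogonal projections and preserves the relations up to $\doteq$.

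Fix $q$ and treat its answers in turn. Let $\Pi$ project onto the orthogonal complement of the ranges of the projections already chosen. Then $G=\Pi F_{qr}\Pi$ satisfies $G\doteq F_{qr}$ and $G^2\doteq G$. Rounding its eigenvalues to $0$ or $1$ gives a projection $E_{qr}\doteq F_{qr}$. For the last answer take $E_{qr}=\Pi\doteq F_{qr}$. The resulting strategy loses with probability at most a computable multiple of $\theta^2$. Choose $\theta$ to make this less than $1/2$. ■

### B. A team that tests the equations

Let $\Omega$ be the set of words of length at most $L\ge2$ in the letters $1,\dots,k$, including the empty word $\emptyset$. For a word $\alpha$, let $\alpha(X)$ be the corresponding product, and write $p=\sum_\alpha p_\alpha\,\alpha(X)$. Let $\pi$ be the law of the word obtained by drawing $L$ independent uniform letters from $\{0,\dots,k\}$ and deleting the zeros.

Let $b$ and $a_\beta$, $\beta\in\Omega$, be independent standard Gaussian vectors in $\mathbb R^N$. The team has the following members. Each decision is a square-integrable $\mathbb R^N$-valued function of the member's observation.

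| Member | Observation | Decisions |
|---|---|---|
| encoder | $b$ | $f_\alpha$ for $\alpha\in\Omega$ |
| one for each $\beta\in\Omega$ | $a_\beta$ | $g_{\alpha,\beta}$ for $\alpha\in\Omega$ |
| one for each $\beta\in\Omega$ | $a_\beta+b$ | $h_{\alpha,\beta}$ for $\alpha\in\Omega$ |
| decoder | $y=(y_\beta)_{\beta\in\Omega}$, where $y_\beta=a_\beta+f_\beta$ | $e_{\alpha,\beta}$ for $\alpha\beta\in\Omega$ |

Define a tracking cost, a test cost, and an effort cost:

$$J_0:=\mathbb E|e_{\emptyset,\emptyset}-g_{\emptyset,\emptyset}-b|^2,$$

$$J_1:=\sum_{\alpha,\beta\in\Omega}\mathbb E|h_{\alpha,\beta}-g_{\alpha,\beta}-f_\alpha|^2+\sum_{\alpha\beta\in\Omega}\mathbb E|e_{\alpha,\beta}-g_{\alpha,\beta}-f_{\alpha\beta}|^2+\sum_{p\in\mathcal R}\mathbb E\Big|\sum_\alpha p_\alpha f_\alpha\Big|^2,$$

$$J_2:=\sum_\alpha\pi(\alpha)\,\mathbb E|f_\alpha|^2+\big(\text{the average of }\mathbb E|\cdot|^2\text{ over all decisions}\big).$$

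The three sums in $J_1$ test linearity, multiplicativity, and the relations. The zero strategy has $J_0=N$ and $J_1=J_2=0$. The following rigidity theorem is proved in Section IV.

*Theorem 3.4:* Given $\mathcal R$ and rational $\theta,\eta\in(0,1]$, one can compute positive integers $L$ and $W$ with the following property. If, for some $N$, a strategy attains

$$J_0+WJ_1+\eta J_2<N,\tag{4}$$

then $\mathcal R$ has a $\theta$-solution of size at most $N$. ▽

### C. Reduction to three stations

One station cannot simply play several members, because it would pool their observations. We let two stations receive the observations in opposite orders and penalize disagreement between them.

Let $\delta\in(0,1]$ be rational, let $\zeta_\beta$ be further independent standard Gaussian vectors, and put $m=2|\Omega|+1$. List the vectors $b$, $a_\beta$, and $a_\beta+b+\delta\zeta_\beta$ as $\xi_1,\dots,\xi_m$, with $\xi_1=b$ and $\xi_m=a_\emptyset$. Number the members other than the decoder accordingly.

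Station 1 produces a version $v_j$ of the decisions of member $j$, as a function of $\xi_1,\dots,\xi_j$. Station 2 produces a version $\tilde v_j$, as a function of $\xi_j,\dots,\xi_m$. Station 3 is the decoder. The versions used in $y$ and in $J_0,J_1,J_2$ are $v_1,\dots,v_{m-1},\tilde v_m$. Let $J_3$ be the average of $\mathbb E|\cdot|^2$ over all $\mathbb R^N$-valued decisions of the three stations, and set

$$J:=J_0+2(WJ_1+\eta J_2)+\eta J_3+W_1\sum_{j=1}^m\mathbb E|v_j-\tilde v_j|^2 .\tag{5}$$

*Lemma 3.5:* Let $L$ and $W$ be as in Theorem 3.4. One can compute an integer $W_1$, independent of $N$, such that every strategy has $J\ge N$ whenever $\mathcal R$ has no $\theta$-solution of size at most $N$.

*Proof:* The covariance of $(\xi_1,\dots,\xi_m)$ is $\Sigma\otimes I_N$ for a rational matrix $\Sigma>0$. Compute an upper bound $\kappa$ on the condition number of $\Sigma$.

Fix $1<j<m$ and condition on $\xi_j$. The groups $(\xi_i)_{i<j}$ and $(\xi_i)_{i>j}$ are then jointly Gaussian, and their covariance, a Schur complement, has condition number at most $\kappa$. Two linear functionals of unit variance, one of each group, therefore have a difference of variance at least $2/\kappa$. Their correlation is thus at most $1-1/\kappa$. For jointly Gaussian vectors the same bound holds for all square-integrable functions, as one sees by expanding in Hermite polynomials of the canonical variates. Applying it to each coordinate of $v_j$ and $\tilde v_j$ gives

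$$\mathbb E\big|v_j-\mathbb E[v_j\mid\xi_j]\big|^2\le\kappa\,\mathbb E|v_j-\tilde v_j|^2.\tag{6}$$

Let $v$ collect the decisions used in $J_0,J_1,J_2$. Obtain $\bar v$ from it by replacing $v_j$ with $\mathbb E[v_j\mid\xi_j]$ for $1<j<m$. Neither $y$ nor $J_0$ changes. For almost every value of $(\zeta_\beta)$, the decisions $\bar v$ form a strategy of the team of §III-B. Hence Theorem 3.4 gives $J_0+Q(\bar v)\ge N$, where $Q:=WJ_1+\eta J_2$.

The quadratic form $Q$ is nonnegative, and its norm has a computable bound $c$ independent of $N$. By (6),

$$Q(\bar v)\le2Q(v)+2Q(v-\bar v)\le2Q(v)+2c\kappa\sum_j\mathbb E|v_j-\tilde v_j|^2 .$$

Any $W_1\ge2c\kappa$ will do. ■

### D. Proofs of Theorem 3.1 and Corollary 3.2

We first extend [1, Lemma 3.2] to nonlinear laws.

*Lemma 3.6:* Under $\mathcal A_2$, every admissible input $u_i^\ell(t)$ is almost surely a function of the broadcast history $(x_1^\ell(\tau),\dots,x_\nu^\ell(\tau))_{\tau\le t}$ alone.

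*Proof:* The states of all agents at times $1,\dots,t$ have an everywhere positive joint density, namely a product of Gaussian transition densities. Hence (2) holds Lebesgue almost everywhere. For almost every broadcast history, its $\ell$th block reads $\sum_i\mu_i\phi_i(\chi_i)=0$ for almost all $(\chi_1,\dots,\chi_\nu)$, where $\chi_i$ is the rest of the history of agent $i$. By Fubini's theorem and $\mu_i\ne0$, each $\phi_i$ is almost everywhere constant. ■

*Construction of the agent.* Take $\mathcal R$ and $\theta\le1$ from Lemma 3.3, put $\eta=\varepsilon/14$, and compute $L$ and $W$. Choose $\delta$ with $2W|\Omega|^2\delta^2\le\eta$, and then $W_1$ from Lemma 3.5.

The population will start one round of the three-station problem at each time, with $N=\nu$. Agent $i$ carries the $i$th coordinate of every vector. Its state includes a *source cell*, refilled at each step by the disturbance. At time $\tau\ge1$ the cell holds the coordinates of $b$, $a_\beta$, and $\zeta_\beta$ for round $\tau$. Delay lines implement the following schedule.

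- At time $\tau+j$, the block $x^1$ displays $\xi_j$, and $v_j$ is issued as part of $u^1$.
- At time $\tau+m+1-j$, the block $x^2$ displays $\xi_j$, and $\tilde v_j$ is issued as part of $u^2$.
- At time $\tau+2$, the block $x^3$ displays $y$, formed from the $f_\beta$ issued at time $\tau+1$. The decoder's decisions are issued as $u^3$.

Different $j$ use different components, so the agent is time invariant. All states not displayed belong to $x^0$.

The output $z$ lists the linear forms whose squares make up (5). The terms of $J_2$ and $J_3$ are read directly from $u$ when the decisions are issued, so $\mathcal A_3$ holds. The remaining terms are read at time $\tau+m+1$ from separate *bookkeeping* delay lines, which store $b$ and the decisions and feed only $z$. Every positive rational weight is a sum of squares of rationals, so all matrices can be chosen rational.

Finally, give every state outside the source cell its own independent disturbance, with a rational gain $\delta_1>0$ chosen below. Then $B_w=\operatorname{diag}(I,\delta_1I)$ and $\mathcal A_2$ holds. The block diagram has no cycles, which gives $\mathcal A_1$. Let $c_0$ be the cost per round and per agent of the noise in the bookkeeping lines. Then $\gamma_0^2=1+c_0$.

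*Lower bound.* Suppose that $\mathcal R$ has no $\theta$-solution of size at most $\nu$. Take an admissible law of finite cost; its inputs are square integrable. By Lemma 3.6, they do not depend on the bookkeeping noise. That noise therefore adds exactly $c_0\nu$ to the cost of each round.

Fix a round $\tau$ and condition on all disturbances except its source cells. The blocks $x^1$ and $x^2$ are not affected by the control. Hence $v_j$ is a function of $\xi_1,\dots,\xi_j$, and $\tilde v_j$ is a function of $\xi_j,\dots,\xi_m$.

At time $\tau+2$ the decoder has also seen the signals of earlier rounds. These were issued by time $\tau$, before station 1 received anything from round $\tau$, so they are constant under the conditioning. The decoder's decisions are thus functions of $y$.

Lemma 3.5 applies and shows that each round costs at least $(1+c_0)\nu$. Summing over rounds gives $\gamma_\nu=\gamma_0$. Together with Lemma 3.3, this proves statement 1.

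*Upper bound.* Let $U$ be a $0$-solution of size $n$, and let $\nu\ge n/\eta$. Put $r=\lfloor(\nu-1)/n\rfloor$, and choose $V\in\mathbb R^{\nu\times rn}$ with $V'V=I$ and $V'\mu=0$. The contractions

$$K_\alpha:=V\big(I_r\otimes\alpha(U)\big)V'$$

satisfy $K_\alpha K_\beta=K_{\alpha\beta}$, $\sum_\alpha p_\alpha K_\alpha=0$, and $\mu'K_\alpha=0$.

Let stations 1 and 2 form $f_\alpha$, $g_{\alpha,\beta}$, and $h_{\alpha,\beta}$ by applying $K_\alpha$ to the corresponding displayed observation. Let station 3 form $e_{\alpha,\beta}$ by applying $K_\alpha$ to the displayed $y_\beta$. This static feedback is admissible. It creates no cycles, so the closed loop is nilpotent.

Ignore the $\delta_1$-noise for the moment. Then $v_j=\tilde v_j$, $J_0=\nu-rn\le n$, and $J_1\le|\Omega|^2\delta^2\nu$. Each decision has mean square at most $3\nu$, and each $f_\alpha$ at most $\nu$, so $J_2\le4\nu$ and $J_3\le3\nu$. Thus $J\le n+12\eta\nu\le13\eta\nu$.

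Every gain in the acyclic closed loop is a known scalar or a contraction. The $\delta_1$-noise therefore adds at most $c\,\delta_1^2\nu$ per round, where $c$ can be computed without knowing $U$ or $\nu$. Choose $\delta_1$ with $c\,\delta_1^2\le\eta$. The cost per agent is then at most $14\eta=\varepsilon\le\varepsilon\gamma_0^2$, which proves statement 2. ■

*Proof of Corollary 3.2:* The number $\gamma_0^2$ is a computable rational. With $\varepsilon<C^{-2}$, an approximation of $\gamma_\infty^2$ within the factor $C$ would decide whether $\mathcal M$ halts.

For the second claim, the lower bound above shows that $\gamma_\nu<\gamma_0$ forces a $\theta$-solution of size at most $\nu$. The existence of a $\theta$-solution of a given size is decidable, by Tarski's theorem on real closed fields. A computable bound on the least such $\nu$ would therefore also decide halting. ■

*Remark 3.1:* The lower bound uses (2) only through Lemma 3.6. Theorem 3.1 therefore remains true without (2), provided each $u_i^\ell$ may depend only on the broadcast history of channel $\ell$. In that form it concerns $\nu$ independent copies of an ordinary three-station LQG system. It shows that constant-factor characterizations like those of [8, 9] do not extend to this class. ▽

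## IV. RIGIDITY OF THE TEAM

This section proves Theorem 3.4. The improvement in (4) may be arbitrarily small compared with $N$, so all errors will be measured relative to the improvement itself.

### A. Two tools

Define

$$\rho(X)^2:=\sum_j\min\{\sigma_j(X)^2,1\}=\min_{X=X_1+X_2}\big(\|X_1\|_F^2+\operatorname{rank}X_2\big).$$

The equality follows from the Eckart–Young theorem. The second expression and Minkowski's inequality show that $\rho$ is subadditive. Multiplication by $E$, on either side, increases $\rho$ by a factor of at most $\max\{1,\|E\|\}$. Splitting the singular values of $E$ at a level $s\ge1$ gives

$$\max\{\rho(EX),\rho(XE)\}\le\|E\|_F/s+s\,\rho(X).\tag{7}$$

Splitting them at level one gives

$$\rho(EX)\le\rho(E)+\rho(X).\tag{8}$$

*Lemma 4.1:* Let $b$ be standard Gaussian, and let $\mathcal I$ be its mutual information with a random vector $y$. Then

$$\mathbb E\big|\mathbb E[b\mid y]\big|^2\le2\mathcal I.\tag{9}$$

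Moreover, for every matrix $\Delta$, Borel function $\phi$, and $\lambda>0$,

$$\rho(\Delta)^2\log(1+1/\lambda)\le2\mathcal I+\mathbb E|\Delta b-\phi(y)|^2/\lambda.\tag{10}$$

*Proof:* Let $D(y)$ be the relative entropy of the conditional law of $b$ with respect to its prior, so that $\mathbb ED(y)=\mathcal I$. For fixed $y$, the Gibbs variational inequality bounds the conditional mean of any $F(b)$ by $D(y)+\log\mathbb Ee^{F(b)}$, where the last expectation is under the prior.

For (9), take $F(b)=c'b$ with $c=\mathbb E[b\mid y]$. This gives $|c|^2\le D(y)+|c|^2/2$.

For (10), take $F(b)=-|\Delta b-\phi(y)|^2/(2\lambda)$. A Gaussian integral gives $\mathbb Ee^{F(b)}\le\det(I+\Delta'\Delta/\lambda)^{-1/2}$. By concavity, $\log(1+\sigma^2/\lambda)\ge\min\{\sigma^2,1\}\log(1+1/\lambda)$. Averaging over $y$ completes the proof. ■

### B. From a strategy to matrices

Put $c_{\mathcal R}:=\max_{p\in\mathcal R}\sum_\alpha|p_\alpha|$ and fix an integer

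$$L\ge1000\,(k+1)\,c_{\mathcal R}^4/(\eta\theta^2).\tag{11}$$

Take a strategy satisfying (4). We may assume that all decisions have zero mean. Indeed, subtracting the means increases none of the costs, and the decoder can undo the known shift of $y$. With $d:=N-J_0>0$ we have

$$J_1\le d/W,\qquad J_2\le d/\eta .$$

Below, $O(d)$ denotes a quantity bounded by $cd$, with $c$ computable from $\mathcal R,\eta,L$. A quantity is $o(d)$ if, for each rational $c>0$, one can compute $W_0$ such that it is bounded by $cd$ whenever $W\ge W_0$. These bounds never depend on $N$ or on the strategy. In particular, every decision has mean square $O(d)$.

Write $X\approx Y$ if $\rho(X-Y)^2=o(d)$. By (7), this relation is preserved under multiplication by any $E$ with $\|E\|_F^2=O(d)$: choose first $s$ and then $W$ large.

*Step 1: linearity.* Put $Z_\alpha:=\mathbb E[f_\alpha b']$. Bessel's inequality gives $\|Z_\alpha\|_F^2\le\mathbb E|f_\alpha|^2=O(d)$.

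Fix $\alpha$ and $\beta$. Let $\hat f_r$ and $\hat g_r$ be the coefficients of $f_\alpha$ and $g_{\alpha,\beta}$ in the orthonormal Hermite polynomials $\psi_r$, where the multi-index $r$ has degree $|r|\ge1$. Given $a_\beta+b$, both $\psi_r(a_\beta)$ and $\psi_r(b)$ have conditional mean $2^{-|r|/2}\psi_r\big((a_\beta+b)/\sqrt2\big)$. Hence

$$\begin{aligned}\mathbb E|h_{\alpha,\beta}-g_{\alpha,\beta}-f_\alpha|^2&\ge\sum_r\big(|\hat f_r|^2+|\hat g_r|^2-2^{-|r|}|\hat f_r+\hat g_r|^2\big)\\&\ge\frac12\sum_{|r|=1}|\hat f_r-\hat g_r|^2+\frac12\sum_{|r|\ge2}\big(|\hat f_r|^2+|\hat g_r|^2\big).\end{aligned}$$

Using also the second sum in $J_1$, we conclude that

$$f_\alpha-Z_\alpha b,\qquad g_{\alpha,\beta}-Z_\alpha a_\beta,\qquad e_{\alpha,\beta}-Z_\alpha a_\beta-Z_{\alpha\beta}b\tag{12}$$

all have mean square $o(d)$. The third sum and Bessel's inequality give $\sum_\alpha p_\alpha Z_\alpha\approx0$.

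*Step 2: multiplicativity.* The decoder sees the $f_\beta$ in standard Gaussian noise. Thus the mutual information between $b$ and $y$ satisfies

$$\mathcal I\le\frac12\sum_\beta\mathbb E|f_\beta|^2=O(d).$$

For $\alpha\beta\in\Omega$ put $\Delta:=Z_{\alpha\beta}-Z_\alpha Z_\beta$. Then

$$(e_{\alpha,\beta}-Z_\alpha y_\beta)-\Delta b=(e_{\alpha,\beta}-Z_\alpha a_\beta-Z_{\alpha\beta}b)-Z_\alpha(f_\beta-Z_\beta b).$$

Let $\Pi$ be the orthogonal projection that removes the left singular vectors of $Z_\alpha$ with singular values above $s\ge1$. Then $\|\Pi Z_\alpha\|\le s$ and $\operatorname{rank}(I-\Pi)=O(d)/s^2$. After multiplication by $\Pi$, the right-hand side has mean square $s^2o(d)$, by (12). The first bracket on the left is a function of $y$. Applying (10) to $\Pi\Delta$ gives

$$\rho(\Delta)^2\le\frac{O(d)}{s^2}+\frac{O(d)+s^2o(d)/\lambda}{\log(1+1/\lambda)} .$$

Choosing $s$ large, $\lambda$ small, and then $W$ large shows that

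$$Z_\alpha Z_\beta\approx Z_{\alpha\beta}.\tag{13}$$

*Step 3: the subspace on which the strategy acts.* Put $Y:=Z_\emptyset$, so that $Y^2\approx Y$. Split its singular value decomposition as $Y=Y_1+Y_2$, where $Y_1$ contains the $n$ singular values above $1/2$. Let the columns of $V\in\mathbb R^{N\times n}$ be the corresponding left singular vectors, and now put $\Pi:=VV'$.

Multiply $Y^2\approx Y$ on the left by $I-\Pi$ and on the right by the projection onto $\ker Y_1$. The result is $Y_2^2\approx Y_2$. Since $\rho(Y_2)=\|Y_2\|_F$ and $\rho(Y_2^2)\le\|Y_2\|_F/2$, it follows that

$$\|Y_2\|_F^2=o(d).$$

By (12), the vector $(I-\Pi)e_{\emptyset,\emptyset}$ then has mean square $o(d)$.

Split $d=\mathbb E|b|^2-J_0$ along $\Pi$ and $I-\Pi$. The first part is at most $\mathbb E|\Pi b|^2=n$. In the second part, drop the negative square and use the independence of $g_{\emptyset,\emptyset}$ and $b$. By the Cauchy–Schwarz inequality and (9),

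$$d\le n+2\,\mathbb E\big\langle(I-\Pi)e_{\emptyset,\emptyset},\,\mathbb E[b\mid y]\big\rangle\le n+o(d).$$

For $W$ large, therefore, $0<d\le2n$. Also $n\le4\|Y\|_F^2=O(d)$. From now on $n$ and $d$ are interchangeable in the symbols $O$ and $o$.

*Step 4: compression.* Put $T_\alpha:=V'Z_\alpha V$. By (13), $(I-\Pi)Z_\beta\approx Y_2Z_\beta\approx0$, so

$$T_\alpha T_\beta=V'Z_\alpha\Pi Z_\beta V\approx T_{\alpha\beta}.$$

Moreover, $V=YF$ for some $F$ with $\|F\|\le2$. Hence $YV=Y^2F\approx V$ and $T_\emptyset\approx I$.

Let $T=(T_1,\dots,T_k)$ be the matrices of the one-letter words. Induction on the length of $\alpha$ now gives

$$\alpha(T)\approx T_\alpha\quad(\alpha\in\Omega),\qquad p(T)\approx0\quad(p\in\mathcal R).\tag{14}$$

We also have a bound whose constant does not depend on $L$:

$$\sum_\alpha\pi(\alpha)\|T_\alpha\|_F^2\le J_2\le2n/\eta.\tag{15}$$

### C. From matrices to orthogonal matrices

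The $T_i$ nearly satisfy the relations, but need not be nearly orthogonal. Inequality (15) says that their long random products remain small. We use this to find an inner product that they nearly preserve.

*Step 5: clipping.* Fix $s\ge2$. Constants in $O$ will not depend on $s$, whereas the thresholds $W_0$ may. Let $S_i$ be $T_i$ with its singular values clipped to $[1/s,s]$. We claim that, for $W$ large,

$$\operatorname{rank}(S_i-T_i)=O(n)/s^2.\tag{16}$$

At most $\|T_i\|_F^2/s^2$ singular values exceed $s$. To count those below $1/s$, let $\mathcal E$ be the span of their right singular vectors. Write $T_i=G_1+G_2$, with $\|G_1\|\le s/2$ and $\operatorname{rank}G_2=O(n)/s^2$.

On $\mathcal E\cap\ker(G_2T_i)$ we have $|T_i^2x|\le|x|/2$, and so $|(T_i^2-I)x|\ge|x|/2$. This subspace has dimension at most $4\rho(T_i^2-I)^2=o(n)$, which is at most $n/s^2$ for large $W$. Its codimension in $\mathcal E$ is at most $\operatorname{rank}G_2$. This proves (16).

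Write $X\sim Y$ if $X-Y$ is the sum of a matrix of rank $O(n)/s^2$ and a matrix $\approx0$. This relation survives multiplication by matrices whose norms are bounded in terms of $s$ and $L$. By (14) and (16),

$$\alpha(S)\sim T_\alpha,\qquad p(S)\sim0 .$$

In particular $S_i^2\sim I$, so $S_i^{-1}\sim S_i$. Consequently $\alpha(S)^{-1}\sim T_{\bar\alpha}$, where $\bar\alpha$ is the reversed word.

A matrix $\approx0$ is a contraction plus a matrix of rank $o(n)$. Therefore, if $X\sim T_\alpha$ and $W$ is large, Weyl's inequalities give $\sigma_{j+r}(X)\le1+\sigma_j(T_\alpha)$ for some $r=O(n)/s^2$. If also $\|X\|\le s^L$, then

$$\sum_j\log_+^2\sigma_j(X)\le\|T_\alpha\|_F^2+O(n)\,\frac{\log^2s}{s^2}.$$

Apply this to $\alpha(S)$ and to its inverse. Since $\pi$ is invariant under reversal, (15) gives, for $s$ large enough,

$$\sum_\alpha\pi(\alpha)\sum_j\log^2\sigma_j(\alpha(S))\le5n/\eta.\tag{17}$$

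*Step 6: an almost invariant inner product.* Equip the positive definite $n\times n$ matrices with the metric

$$\operatorname{dist}(P,Q):=\|\log(P^{-1/2}QP^{-1/2})\|_F .$$

This space is complete and nonpositively curved. Invertible matrices act on it by the isometries $S\cdot P:=SPS'$, and the sets $\{P:cI\le P\le CI\}$ are closed and geodesically convex [18, Chs. 4, 6].

In such a space, a finitely supported random point $Q$ has a unique barycenter $\bar P$, the minimizer of $\mathbb E\operatorname{dist}(Q,\cdot)^2$. It lies in every closed convex set containing the support. For every $P$ it satisfies the variance inequality [19, Secs. 4, 6]

$$\mathbb E\operatorname{dist}(Q,P)^2\ge\mathbb E\operatorname{dist}(Q,\bar P)^2+\operatorname{dist}(\bar P,P)^2.\tag{18}$$

Put $S_0:=I$ and $Q_0:=I$. Let $Q_{l+1}:=S_i\cdot Q_l$, with a new uniform index $i\in\{0,\dots,k\}$ at each step. Let $P_l$ be the barycenter of $Q_l$, and put $\mathcal V_l:=\mathbb E\operatorname{dist}(Q_l,P_l)^2$. Then $\mathcal V_0=0$, and by (17),

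$$\mathcal V_L\le\mathbb E\operatorname{dist}(Q_L,I)^2\le20n/\eta .$$

Applying (18) to $Q_l$ with $P=S_i^{-1}\cdot P_{l+1}$, and averaging over $i$, gives

$$\mathcal V_{l+1}\ge\mathcal V_l+\frac1{k+1}\sum_{i=0}^k\operatorname{dist}(S_i\cdot P_l,P_{l+1})^2 .$$

For some $l<L$ the increment $\mathcal V_{l+1}-\mathcal V_l$ is at most $\mathcal V_L/L$. Put $P:=P_l$ for this $l$. The triangle inequality, applied to the terms with indices $0$ and $i$, yields

$$\operatorname{dist}(S_i\cdot P,P)^2\le\vartheta^2n,\qquad\vartheta^2:=\frac{40(k+1)}{\eta L}.\tag{19}$$

Furthermore, $s^{-2L}I\le P\le s^{2L}I$.

*Step 7: rounding.* Put $\hat S_i:=P^{-1/2}S_iP^{1/2}$, let $U_i$ be its orthogonal polar factor, and put $E_i:=\hat S_i-U_i$. Since $\min\{|\sigma-1|^2,1\}\le4\log^2\sigma$ for $\sigma>0$, inequality (19) gives

$$\rho(E_i)^2\le4\sum_j\log^2\sigma_j(\hat S_i)=\operatorname{dist}(S_i\cdot P,P)^2\le\vartheta^2n .$$

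We have $\hat S_i\hat S_j-U_iU_j=E_iU_j+U_iE_j+E_iE_j$. The relations have degree at most two and integer coefficients, so (8) gives

$$\rho\big(p(\hat S)-p(U)\big)\le4c_{\mathcal R}\vartheta\sqrt n .$$

On the other hand, $p(\hat S)=P^{-1/2}p(S)P^{1/2}\sim0$. Choose $s$ large enough, and then $W$, so that $\rho(p(\hat S))\le\vartheta\sqrt n$ and all earlier requirements hold. Both choices are computable. Finally, $\|p(U)\|\le c_{\mathcal R}$, so by (11)

$$\|p(U)\|_F\le c_{\mathcal R}\,\rho(p(U))\le5c_{\mathcal R}^2\vartheta\sqrt n\le\theta\sqrt n .$$

Thus $U$ is a $\theta$-solution of size $n\le N$. This proves Theorem 3.4. ■

## V. ILLUSTRATIVE EXAMPLE

Behind Theorem 3.1 is the fact that a scalar gain of one agent becomes a matrix in a population, and matrices solve equations that scalars do not. The simplest such equation is $k^2=-1$. It already matters in the continuous-time $H^2$ setting of [1].

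Consider an agent with scalar components

$$\dot x^1=-x^1+w^1,\qquad\dot x^2=-x^2+u^1+w^2,\qquad\dot x^3=-x^3+6x^1+w^3,$$

and output $z=(x^3+u^2,\ u^1)$. Let $\mathcal K_c$ be the one-dimensional subspace of static laws $u^1=kx^1$, $u^2=kx^2$, with $k\in\mathbb R$.

A controller for $\nu$ agents with all blocks in $\mathcal K_c$ is described by a matrix $K\in\mathbb R^{\nu\times\nu}$. It is always stabilizing, and it meets the coordination constraint if $\mu'K=0$. With $G(s)=1/(s+1)$, the aggregate outputs are

$$x^3+u^2=G^2(6I+K^2)w^1+GKw^2+Gw^3,\qquad u^1=GKw^1 .$$

Since $\|G\|_2^2=1/2$ and $\|G^2\|_2^2=1/4$, the total cost is

$$\|T_{zw}\|_2^2=\tfrac14\|6I+K^2\|_F^2+\|K\|_F^2+\tfrac{\nu}{2}.$$

The uncoordinated single-agent problem has the unique minimizer $k=0$, with cost $19/2$. For $\nu=3$ and a unit vector $\mu$ without zero entries, all assumptions of [1, Thm. 3.1] hold. That theorem would give the optimal total cost $57/2$.

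Now let $Kx:=2\,\mu\times x$, where $\times$ is the cross product. Then $\mu'K=0$, $K^2=-4(I-\mu\mu')$, and $\|K\|_F^2=8$. The cost is

$$\tfrac14(36+4+4)+8+\tfrac32=\tfrac{41}2<\tfrac{57}2 .$$

The step that fails is the splitting into independent problems: the best constrained controller for uncoupled copies need not be block diagonal. The results of [1] on delays and sampling are not affected. For those constraints, a controller has all its blocks in $\mathcal K_c$ exactly when its Youla parameter does. The cost is a sum over the blocks of that parameter, so the splitting is valid.

## VI. CONCLUDING REMARKS

For homogeneous discrete-time agents under a hard balance constraint, three broadcast channels make the large-population LQG cost impossible to compute within any constant factor. In the instances constructed, the alternatives are that no control law improves on doing nothing, or that a static linear gain removes almost all of the cost in large populations.

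Three questions remain open. With one channel, Lemma 3.6 leaves a centralized LQG problem, but we do not know what happens with two. Our proof needs the decoder to be separate from the two stations that are forced to agree. Next, the order of our agents grows with the machine and with $1/\varepsilon$, so the theorem does not exclude an approximation factor that depends on the order. Finally, we have not treated the soft coordination penalty proposed in [1], under which Lemma 3.6 fails and agents can use their private measurements.

## REFERENCES

[1] D. Madjidian, L. Mirkin, and A. Rantzer, "$H^2$ optimal coordination of homogeneous agents subject to limited information exchange," arXiv:1601.05050, 2016.

[2] D. Madjidian and L. Mirkin, "Distributed control with low-rank coordination," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014; arXiv:1310.1025.

[3] J. Arabneydi and A. Mahajan, "Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions," arXiv:1609.00056.

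[4] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[5] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, vol. 24, 1986.

[7] A. Olshevsky, "On the inapproximability of the discrete Witsenhausen problem," arXiv:1904.05701, 2019.

[8] P. Grover and A. Sahai, "Witsenhausen's counterexample as assisted interference suppression," *Int. J. Syst. Control Commun.*, vol. 2, 2010.

[9] P. Grover, S. Y. Park, and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

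[11] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[12] "The uncomputability of Gaussian network capacity," preprint, arXiv:2612.51166.

[13] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[14] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[15] S. Khot and D. Moshkovitz, "NP-hardness of approximately solving linear equations over reals," *SIAM J. Comput.*, vol. 42, 2013.

[16] M. Miglioli, "Unitarization of uniformly bounded subgroups in finite von Neumann algebras," *Bull. London Math. Soc.*, vol. 46, 2014.

[17] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

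[18] R. Bhatia, *Positive Definite Matrices*. Princeton Univ. Press, 2007.

[19] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, 2003.
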